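# Linearity Forced by the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Constraints satisfy the constant rank constraint qualification (CRCQ) if they become linear, with a constant matrix, after a parameter-dependent change of variables and an increasing rescaling of each constraint function. This paper determines, from the active gradients at a single point, when there are no other examples. For $C^k$ data with $k\ge2$, every parametric system that has given active gradients and satisfies the CRCQ is locally of this form if and only if two conditions hold. The gradients must be projectively rigid. After zero vectors and parallel copies are removed, each component of their matroid must be a single vector or be 3-connected of rank at least three. The first condition is automatic for a totally unimodular Jacobian. Under the first condition alone, we show that each component of a system satisfying the CRCQ is assembled from linearizable systems and systems with a single functional relation.

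**Keywords** Constant rank constraint qualification · parametric constraints · linearization · matroid connectivity · total unimodularity

## 1 Introduction

Let

$$S(u)=\{x\in\mathbb R^n\mid f_i(x,u)\le0,\ i\in I,\quad f_i(x,u)=0,\ i\in J\}\tag{1}$$

be a set that moves with a parameter $u\in\mathbb R^m$. The index sets are finite, and throughout the paper the functions are of class $C^k$ for a fixed $k$ with $2\le k\le\infty$. We work near one feasible pair, which we place at the origin. Write $E$ for the set of indices with $f_i(0,0)=0$, put $a_i=\nabla_xf_i(0,0)$, and let $A$ be the matrix with rows $a_i$, $i\in E$. We call $f=(f_i)_{i\in E}$ a *system with Jacobian $A$*.

**Definition 1** The system $f$ satisfies the *constant rank constraint qualification* (CRCQ) if, for every $K\subset E$, the rank of $\{\nabla_xf_i(x,u),\ i\in K\}$ is constant near the origin.

Linear constraints satisfy this condition however dependent they are. So do the following disguised linear constraints.

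**Definition 2** The system $f$ is *linearizable* if near the origin

$$f_i(x,u)=\phi_i\big(\langle a_i,\Phi(x,u)\rangle,u\big),\qquad i\in E,\tag{2}$$

where $\Phi(0,0)=0$, $\nabla_x\Phi(0,0)=\mathrm{Id}$ and $\partial_t\phi_i(0,0)=1$, and where $\Phi$, $\nabla_x\Phi$, $\phi_i(t,u)$ and $\partial_t\phi_i$ are of class $C^{k-1}$.

If (2) holds and $\beta_i(u)$ is the zero of $\phi_i(\cdot,u)$, then the coordinates $y=\Phi(x,u)$ locally turn $S(u)$ into

$$\{y\mid\langle a_i,y\rangle\le\beta_i(u),\ i\in I\cap E,\quad\langle a_i,y\rangle=\beta_i(u),\ i\in J\}.$$

A nonlinear program over $S(u)$ is then a linearly constrained program in which only the objective and the right-hand side move.

The CRCQ goes back to Janin [13]. Lu [15] showed that under it each dependent constraint is a function of independent ones. From this she derived prox-regularity, a Lipschitz-type continuity of $S$, and piecewise smoothness of the projector. In [14] she matched nearby active sets with the faces of the normal cone. Weaker and conic versions of the condition appear in [2,17], and a related canonical form appears in [16]. This literature shows that the CRCQ reproduces many properties of linear constraints. Its changes of variables straighten one subfamily of constraints at a time.

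This paper asks the converse question: *for which Jacobians $A$ does the CRCQ hold only for linearizable systems?* We have not found this question in the literature. Its answer is sensitive to $A$. The six functions

$$x_1,\quad x_2,\quad x_3,\quad x_1+x_2+x_1^2x_2,\quad x_2+x_3,\quad x_1+x_3\tag{3}$$

satisfy the CRCQ and are not linearizable. If the last gradient at the origin is changed from $(1,0,1)$ to $(1,0,-1)$, then every choice of higher-order terms that keeps the CRCQ gives a linearizable system.

That second Jacobian represents the complete graph on four vertices, and the phenomenon is classical for it. It appears as the generalized associativity equation [1], the Reidemeister condition for webs [3], and the group configuration in algebraic matroids [5,8]. Those results start from configurations with many dependent triples. Ours cover every Jacobian, including those with no small dependent subsets. The algebraic step is a case of Ghezzi's extension [10] of Green's strong Castelnuovo lemma [11], for which we give a short proof. The classical Castelnuovo lemma was used for webs in [7], and the passage from a condition on exterior derivatives to closed forms follows a known pattern; see, e.g., [12].

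Section 2 collects definitions and preliminary results, and Section 3 proves the algebraic step. Section 4 answers the question. For $C^k$ systems with parameters, the CRCQ forces linearizability exactly when $A$ is projectively rigid and each component of its simplification is a single vector or is 3-connected of rank at least three. Section 5 keeps projective rigidity, drops 3-connectivity, and describes all systems that satisfy the CRCQ.

All identities between functions are meant near the origin. We write $f_K=(f_i)_{i\in K}$ and $A_K=(a_i)_{i\in K}$. The span of $A_K$ is $W_K$, its dimension is $r(K)$, and $W_K(x,u)$ is the span of the corresponding gradients at $(x,u)$. We put $W=W_E$ and $r=r(E)$. The space of *dependencies* is $\Lambda=\{\lambda\in\mathbb R^E\mid\sum_i\lambda_ia_i=0\}$.

## 2 Preliminaries

We regard $A$ as a configuration of vectors and use the language of matroids [18]. A *circuit* is a minimal dependent set of indices. The configuration is *connected* if any two indices lie in a common circuit. Its *components* are its maximal connected subfamilies, and their spans form a direct sum. It is *simple* if it has no zero vector and no parallel pair. Its *simplification* keeps one nonzero vector from each parallel class. It is in *general position* if any $r$ of its vectors are independent. We write $A\setminus e$ for the deletion of $a_e$, and $A/e$ for the images of the other vectors in $W/\mathbb Ra_e$.

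A *2-separation* of a connected configuration is a partition $(K,L)$ of $E$ with $|K|,|L|\ge2$ and $r(K)+r(L)=r+1$. Then $W_K\cap W_L$ is a line $\mathbb Rb$. The two *parts* $A_K+b$ and $A_L+b$, obtained by adjoining $b$, are connected. A connected configuration without a 2-separation is *3-connected*. We use two standard facts.

(M1) A 3-connected configuration of rank $r\ge3$ does not lie in the union of two proper subspaces of $W$ whose dimensions add up to at most $r+1$.

(M2) In a 3-connected configuration with at least four vectors, all circuits and cocircuits have at least three elements. Deleting one vector leaves a connected configuration of the same rank.

**Definition 3** A configuration $(a_i')$ is *projectively equivalent* to $A$ if there are nonzero scalars $c_i$ such that $(c_ia_i')$ has the same dependencies as $A$. We call $A$ *projectively rigid* if every configuration that is close enough to $A$ and has the same rank function is projectively equivalent to $A$.

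A circuit has only one dependency up to scale. Hence, for connected $A$, the scalars $c_i$ are unique up to a common factor. Brylawski and Lucas [6] proved that any two real representations of a binary matroid are projectively equivalent. In particular, every totally unimodular matrix is projectively rigid.

We also use the following form of [15, Lemma 1], whose proof applies to $C^k$ data.

(F) If $f$ satisfies the CRCQ, $B\subset E$ is independent and $a_j\in W_B$, then $f_j=G(f_B,u)$ for a $C^k$ function $G$.

The first lemma restates linearizability in terms of integrating factors.

**Lemma 1** *A system $f$ is linearizable if and only if there are $C^{k-1}$ functions $\rho_i(t,u)$ with $\rho_i(0,0)=1$ and*

$$\sum_i\lambda_i\,\rho_i(f_i(x,u),u)\,\nabla_xf_i(x,u)=0\qquad\text{for all }\lambda\in\Lambda.\tag{4}$$

*Proof* Suppose that (2) holds. Let $\psi_i(\cdot,u)$ be the inverse of $\phi_i(\cdot,u)$, and put $\rho_i=\partial_t\psi_i=1/\partial_t\phi_i(\psi_i,u)$. Then $\rho_i\nabla_xf_i=(\nabla_x\Phi)^Ta_i$, which gives (4).

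Conversely, given (4), define

$$\psi_i(t,u)=\int_{f_i(0,u)}^t\rho_i(\tau,u)\,d\tau,\qquad F_i(x,u)=\psi_i(f_i(x,u),u).$$

For $\lambda\in\Lambda$, the function $\sum\lambda_iF_i$ has zero $x$-gradient and vanishes at $x=0$. So $F$ takes values in $\Lambda^\perp$, which is the range of $A$. With $A^+$ the pseudoinverse, put $\Phi=A^+F+(\mathrm{Id}-A^+A)x$. Then $A\Phi=F$ and $\nabla_x\Phi(0,0)=\mathrm{Id}$. Taking $\phi_i(\cdot,u)$ to be the inverse of $\psi_i(\cdot,u)$ gives (2) with the required smoothness. □

**Corollary 1** *A system that satisfies the CRCQ is linearizable if and only if the subsystem belonging to each component of the simplification of $A$ is linearizable.*

*Proof* Necessity is clear. For sufficiency, the dependencies of the simplification are sums of dependencies of its components, so (4) holds for the simplification. If $a_j=0$, then $\nabla_xf_j\equiv0$ and we take $\rho_j=1$. If $a_j=\alpha a_i\ne0$, then by (F) each of $f_i,f_j$ is a function of the other and $u$. The equation $\rho_j\nabla_xf_j=\alpha\rho_i\nabla_xf_i$ then defines a suitable $\rho_j$. □

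Next we describe a way to combine systems. Let $(f_K,g)$ and $(f_L,g)$ be two systems that share one function $g$. Suppose that $b=\nabla_xg(0,0)\ne0$ and $W_K\cap W_L=\mathbb Rb$. We call $(f_K,f_L)$ their *join*.

**Lemma 2** *The join of two systems that satisfy the CRCQ satisfies the CRCQ.*

*Proof* The spaces $W_K(x,u)$ and $W_L(x,u)$ have constant dimensions and contain $\nabla_xg$. The dimension of their intersection is upper semicontinuous, so the intersection is the line through $\nabla_xg$. For $K'\subset K$ and $L'\subset L$, the rank of $K'\cup L'$ at $(x,u)$ is therefore $r(K')+r(L')-1$ if both $W_{K'}(x,u)$ and $W_{L'}(x,u)$ contain $\nabla_xg$, and $r(K')+r(L')$ otherwise. By the CRCQ for the two systems, the case that occurs does not depend on $(x,u)$. □

**Lemma 3** *Let $A$ be projectively rigid.*

*(a) The components of $A$ and of its simplification are projectively rigid. If $A$ is connected, so are the parts of any 2-separation.*

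*(b) If $A\setminus e$ is connected and spans $W$, then the intersection of the spaces $W_C$, over all circuits $C$ containing $e$, is $\mathbb Ra_e$.*

*(c) If $A$ is 3-connected with at least four vectors, then it is not in general position.*

*Proof* (a) A small deformation of a component that preserves its rank function extends to such a deformation of $A$: move parallel copies along and keep the other vectors fixed. This proves the first claim.

For the second, let $((a_i')_{i\in K},b')$ be close to $A_K+b$ with the same rank function. After a linear map close to the identity, we may assume that it spans $W_K$ and that $b'=b$. Put $a_i'=a_i$ for $i\in L$. The rank count in Lemma 2 shows that $(a_i')_{i\in E}$ has the rank function of $A$. Hence some automorphism of $W$ maps each $a_i$ to a multiple of $a_i'$. It preserves $W_K$ and $W_L$, and therefore $\mathbb Rb$. This is the required equivalence.

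(b) Let $w$ lie in the intersection, and replace $a_e$ by $a_e+\varepsilon w$. Circuits stay dependent, and for small $\varepsilon$ independent sets stay independent. So the new configuration is projectively equivalent to $A$. Since $A\setminus e$ is connected, we may take $c_i=1$ for $i\ne e$. Since $a_e$ is a combination of the other vectors, $c_e(a_e+\varepsilon w)=a_e$. Thus $w\in\mathbb Ra_e$.

(c) By (M2), part (b) applies and $r\ge2$. In general position we would have $W_C=W$ for every circuit, contradicting (b). □

## 3 A Castelnuovo-type lemma

This section contains only linear algebra. Call a configuration $A$ *stiff* if every linear map $T:W\to\bigwedge^2W$ with

$$a_i\wedge Ta_i=0\qquad\text{for all }i\in E\tag{5}$$

has the form $Tw=\theta\wedge w$ for some $\theta\in W$. A configuration is stiff whenever a spanning subfamily of it is stiff.

The main result of the section, Proposition 1, says that 3-connected configurations of rank at least three are stiff unless they are in general position. The solutions of (5), modulo the maps $\theta\wedge\cdot\,$, form the Koszul cohomology group $K_{r-2,1}$ of the points $[a_i]$. For this reason Proposition 1 is contained in [10]. Our proof is an induction based on the next lemma.

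**Lemma 4** *Let $A$ be 3-connected of rank $r\ge4$. If $A/e$ is stiff for some $e$, then $A$ is stiff.*

*Proof* Write $a=a_e$, and let $\bar w$ be the image of $w$ in $W'=W/\mathbb Ra$. Let $T$ satisfy (5). Then $Ta\in a\wedge W$, so $T$ induces a map $W'\to\bigwedge^2W'$ that satisfies (5) for $A/e$. After subtracting a map $\theta\wedge\cdot$ from $T$, we may assume that the induced map is zero. Thus

$$Tw=a\wedge Pw$$

for a linear map $P:W\to W'$. Since $A$ is simple, (5) now says that $Pa_i=\mu_i\bar a_i$ for some scalars $\mu_i$, $i\ne e$. Put $p=Pa$.

Suppose that $p\ne0$. The formula $\bar w\mapsto p\wedge Pw$ defines a linear map on $W'$ that satisfies (5) for $A/e$. Hence $p\wedge Pw=\eta\wedge\bar w$ for some $\eta\in W'$ and all $w$. Wedging with $p$ and using $\dim W'\ge3$ gives $\eta=\mu p$ for a scalar $\mu$. It follows that $Pw=\mu\bar w+\tau(w)p$ for a linear functional $\tau$ with $\tau(a)=1$. Therefore

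$$(\mu_i-\mu)\bar a_i=\tau(a_i)p\qquad(i\ne e).$$

Every vector of $A$ thus lies in the hyperplane $\ker\tau$ or in the two-dimensional preimage of $\mathbb Rp$. This contradicts (M1).

So $p=0$, and $P$ induces an endomorphism of $W'$ that has all the $\bar a_i$ as eigenvectors. If it had two distinct eigenvalues, then $W'$ would be a direct sum of two nonzero subspaces whose union contains all the $\bar a_i$. Their preimages would contradict (M1). Hence $Pw=\mu\bar w$ for a scalar $\mu$, and $Tw=\mu a\wedge w$. □

**Proposition 1** *If $A$ is 3-connected, has rank $r\ge3$ and is not in general position, then $A$ is stiff.*

*Proof* We use induction on $|E|$. By (M2), $A$ is simple.

First let $r=3$, and let $T$ satisfy (5). Identify $\bigwedge^3W$ with $\mathbb R$. The quadratic form $q(w)=w\wedge Tw$ vanishes on three pairwise independent vectors of some plane, hence on that plane. So $q$ is a product of two linear forms, and (M1) forces $q=0$. The bilinear form $v\wedge Tw$, which determines $T$, is then alternating. Alternating forms on $W$ form a three-dimensional space, and the maps $\theta\wedge\cdot$ account for all of them.

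Now let $r\ge4$. Tutte's wheels-and-whirls theorem [18, Theorem 8.8.4] says that either $A$ represents a wheel or a whirl, or there is an index $e$ for which $A\setminus e$ or $A/e$ is 3-connected. In the first case, contracting a rim element and simplifying gives a wheel or whirl of rank $r-1$. This is 3-connected and has a three-element circuit, so the induction hypothesis and Lemma 4 apply.

In the second case, let $N$ be the 3-connected configuration $A\setminus e$ or $A/e$. If $N$ is not in general position, then it is stiff by induction. So is $A$, either because $N$ is a spanning subfamily or by Lemma 4.

Suppose finally that $N$ is in general position. Let $C$ be a smallest circuit of $A$, so that $3\le|C|\le r$. We choose an index $j\ne e$ as follows.

- If $|C|\ge4$, take $j\in C\setminus\{e\}$.
- If $|C|=3$, take $j\notin C$. In this case $N=A\setminus e$, because general position of $A/e$ would make any $r-1$ vectors of $A$ independent. Hence $e\in C$. Also $C$ is the only three-element circuit, since two of them would give a dependent set of at most four vectors in $N$.

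In both cases $j$ lies in no three-element circuit, so $A/j$ is simple. It has a dependent set of at most $r-1$ vectors, so it is not in general position. Its cocircuits are cocircuits of $A$ and have at least three elements.

The configuration $N/j$ is in general position and has rank at least two. By (M2) applied to $N$, its size exceeds its rank by at least two. So $N/j$ is 3-connected. It arises from $A/j$ by deleting or contracting $e$. A matroid with no circuit or cocircuit of size less than three is 3-connected if one of its single-element deletions or contractions is [18, Proposition 8.2.7 and its dual]. Thus $A/j$ is 3-connected. It is stiff by induction, and Lemma 4 completes the proof. □

## 4 Linearization

The main result of this section is Theorem 2. We first separate variables in a simple situation, and then prove a criterion that applies to an individual system.

**Lemma 5** *Let $s\ge3$, and let $\ell_1,\dots,\ell_s$ be functions of $(x_1,\dots,x_s,u)$ that vanish at the origin. Suppose that each difference $\ell_i-\ell_j$ depends only on $(x_i,x_j,u)$. Then $\ell_i=h(x,u)+p_i(x_i,u)$ for all $i$, where $h$ and the $p_i$ vanish at the origin and are as smooth as the $\ell_i$.*

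*Proof* For $i\ne1$ write $\ell_i-\ell_1=q_i(x_i,x_1,u)$. For distinct $i,j\ne1$, the difference $q_i-q_j$ does not depend on $x_1$. Hence

$$q_i(x_i,x_1,u)-q_i(x_i,0,u)=q_j(x_j,x_1,u)-q_j(x_j,0,u).$$

The left side does not involve $x_j$ and the right side does not involve $x_i$. So all these expressions equal one function $\gamma(x_1,u)$. Take $h=\ell_1+\gamma$, $p_1=-\gamma$ and $p_i=q_i(x_i,0,u)$. □

**Theorem 1** *Let $A$ be 3-connected, of rank at least three and not in general position. A system with Jacobian $A$ is linearizable if and only if $(\nabla_xf_i(x,u))_{i\in E}$ is projectively equivalent to $A$ for all $(x,u)$ near the origin.*

*Proof* Necessity follows by differentiating (2). For sufficiency, note that the hypothesis implies the CRCQ. Choose a basis $B\subset E$. By (F), all the $f_j$ are functions of $(f_B,u)$. Using $f_B$ as the variable changes neither the dependencies among the gradients nor condition (4). We may thus assume that $n=r$ and $f_i=x_i$ for $i\in B$.

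Fix an index $e$. At each point let $c_i(x,u)$ be the scalars of Definition 3, normalized by $c_e=1$. If a circuit $C$ with dependency $\lambda$ contains $i$ and $e$, then $(\lambda_jc_j)_{j\in C}$ is the dependency among the gradients indexed by $C$. By Cramer's rule, $c_i$ is of class $C^{k-1}$ and $c_i(0,0)=1$. Put $\ell_i=\log c_i$.

Let $d$ denote the exterior derivative in $x$, and consider the $C^1$ one-forms $\omega_i=c_i\,df_i$. They satisfy

$$\sum_i\lambda_i\omega_i=0\quad\text{and hence}\quad\sum_i\lambda_i\,d\omega_i=0\qquad(\lambda\in\Lambda).\tag{6}$$

Fix a point $(x,u)$. The covectors $\omega_i$ there form a configuration linearly isomorphic to $A$. By (6), the assignment $\omega_i\mapsto d\omega_i$ extends to a linear map $T$. Since $d\omega_i=d\ell_i\wedge\omega_i$, this map satisfies (5). Proposition 1 gives a covector $\theta$ with $d\omega_i=\theta\wedge\omega_i$ for all $i$. Thus $d\ell_i-\theta$ is a multiple of $df_i$.

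It follows that for $i,j\in B$ the differential of $\ell_i-\ell_j$ is everywhere a combination of $dx_i$ and $dx_j$. By Lemma 5,

$$\ell_i=h(x,u)+p_i(x_i,u)\qquad(i\in B).$$

Multiply every $c_j$, $j\in E$, by $\exp(-h)$. This preserves (6), and now $\omega_i=\exp(p_i(x_i,u))\,dx_i$ is closed for $i\in B$. By (6), every $\omega_j$ is a combination of these forms with constant coefficients, so it is closed as well. This means that $dc_j\wedge df_j=0$. Taking $f_j$ as one of the coordinates, we see that $c_j=\rho_j(f_j,u)$ for a $C^{k-1}$ function $\rho_j$ with $\rho_j(0,0)=1$. So (4) holds, and Lemma 1 applies. □

The next proposition supplies nonlinear examples when the connectivity or the rank is too low.

**Proposition 2** *Let $A$ be simple and connected. If $A$ has rank two or has a 2-separation, then some polynomial system without parameters has Jacobian $A$, satisfies the CRCQ and is not linearizable.*

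*Proof* Suppose first that $r=2$. Choose three indices with $a_3=\alpha_1a_1+\alpha_2a_2$, where $\alpha_1\alpha_2\ne0$. Put $s=\alpha_1\langle a_1,x\rangle$ and $t=\alpha_2\langle a_2,x\rangle$, and define

$$f_3=s+t+s^2t,\qquad f_i=\langle a_i,x\rangle\quad(i\ne3).$$

The gradients stay in $W$ and stay pairwise independent, so the CRCQ holds. Condition (4) would give

$$\rho_1(f_1)/\rho_2(f_2)=(1+2st)/(1+s^2).$$

Setting $s=0$ shows that $\rho_2\equiv1$. Then $\rho_1(f_1)$ depends on $t$, which is impossible.

Now let $(K,L)$ be a 2-separation with $W_K\cap W_L=\mathbb Rb$. Choose $v$ with $\langle b,v\rangle=1$, and define

$$f_i=\big\langle a_i,\ x+\langle b,x\rangle^2v\big\rangle\quad(i\in K),\qquad f_i=\langle a_i,x\rangle\quad(i\in L).$$

For $i\in K$ we have $\nabla f_i=Q_xa_i$, where $Q_xw=w+2\langle b,x\rangle\langle w,v\rangle b$. For small $x$ the map $Q_x$ is an automorphism of $W_K$, and $Q_xb=(1+2\langle b,x\rangle)b$. So $f$ is the join, along $g=\langle b,x\rangle$, of two systems that satisfy the CRCQ. By Lemma 2 it satisfies the CRCQ.

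Both parts are connected of rank at least two, so each has a circuit through $b$ with at least three elements. This gives independent sets $K'\subset K$ and $L'\subset L$, each with at least two elements, and nonzero coefficients such that

$$\sum_{i\in K'}\lambda_ia_i=b=-\sum_{i\in L'}\lambda_ia_i.$$

Condition (4) would give

$$Q_x\sum_{i\in K'}\lambda_i\rho_i(f_i)a_i=-\sum_{i\in L'}\lambda_i\rho_i(f_i)a_i.$$

Both sums must then lie in $\mathbb Rb$. Hence the functions $\rho_i(f_i)$, $i\in K'$, coincide. Two of the $f_i$ involved have independent gradients, so the common value is the constant $1$. The same holds for $L'$. We obtain $Q_xb=b$ for all small $x$, which is false. □

We can now answer the question of Section 1.

**Theorem 2** *For any real matrix $A$ and any $k$ with $2\le k\le\infty$, the following are equivalent.*

*(a) Every $C^k$ system with Jacobian $A$, with any number of parameters, that satisfies the CRCQ is linearizable.*

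*(b) $A$ is projectively rigid, and each component of its simplification is a single vector or is 3-connected of rank at least three.*

*If (b) fails, then (a) fails for an analytic system with at most one parameter.*

*Proof* Assume (b), and let $f$ satisfy the CRCQ. The gradients at nearby points are close to $A$ and have the same rank function, so they are projectively equivalent to $A$. The same is then true on each component of the simplification. A single function is linearizable by Lemma 1. Every other component is not in general position, by Lemma 3(a) and (c), so Theorem 1 applies to it. Corollary 1 gives (a).

Suppose that $A$ is not projectively rigid. The configurations that have the rank function of $A$ and are not projectively equivalent to it form a semialgebraic set with $A$ in its closure. The Nash curve selection lemma [4, Proposition 8.1.13] gives an analytic curve $(a_i(t))$ that equals $A$ at $t=0$ and lies in this set for small $t>0$. The system $f_i(x,u)=\langle a_i(u^2),x\rangle$, $u\in\mathbb R$, satisfies the CRCQ. It is not linearizable, because (2) would make its gradients projectively equivalent to $A$.

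Suppose finally that some component of the simplification violates (b). It has rank two or has a 2-separation, so Proposition 2 gives a system for it that is not linearizable. Use linear functions for the other components, constant multiples for parallel copies, and zero for zero rows. The resulting system satisfies the CRCQ and is not linearizable. □

**Corollary 2** *Let $A$ be totally unimodular. The CRCQ implies linearizability for all $C^k$ systems with Jacobian $A$ if and only if each component of the simplification of $A$ is a single vector or is 3-connected of rank at least three. Otherwise there is a polynomial counterexample without parameters.*

*Proof* Such a matrix is projectively rigid by [6]. Apply Theorem 2 and the last paragraph of its proof. □

For constraints on a network, the change of variables acts on each node separately. Below, $\mathbf e_i$ is the $i$th unit vector.

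**Corollary 3** *Consider a 3-connected simple graph on the vertices $1,\dots,n$, with $n\ge4$. For each edge $ij$, let $f_{ij}(x_i,x_j,u)$ be a $C^k$ function that vanishes at the origin and whose $x$-gradient there is a nonzero multiple of $\mathbf e_i-\mathbf e_j$. This system satisfies the CRCQ if and only if*

$$f_{ij}(x_i,x_j,u)=\phi_{ij}\big(p_i(x_i,u)-p_j(x_j,u),\,u\big)$$

*for $C^1$ functions $p_i$ and $\phi_{ij}$ whose derivatives in the first argument are nonzero at the origin.*

*Proof* If $f$ has this form, its gradients are nonzero multiples of the images of the vectors $\mathbf e_i-\mathbf e_j$ under one invertible diagonal matrix. So the CRCQ holds.

Conversely, the cycle matroid of the graph is binary and 3-connected, of rank $n-1\ge3$. Theorem 2 gives (2). For an edge $ij$, the difference $\Phi_i-\Phi_j$ is a function of $(f_{ij},u)$, and so depends only on $(x_i,x_j,u)$. For any distinct $i,j,l$, summing along a path from $i$ to $j$ that avoids $l$ shows that $\Phi_i-\Phi_j$ does not depend on $x_l$. Lemma 5 gives $\Phi_i=h+p_i(x_i,u)$, and $h$ cancels in the differences. □

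## 5 Decomposition

This section describes all systems that satisfy the CRCQ and have a projectively rigid Jacobian. A system satisfies the CRCQ exactly when each of its components does, so by Lemma 3(a) it suffices to treat connected Jacobians.

Call a system *elementary* if its index set is a single circuit and one of its functions is a $C^k$ function of the others and $u$. Elementary systems satisfy the CRCQ. The next theorem says that they and the join operation are the only sources of nonlinearity.

**Theorem 3** *Let $A$ be connected and projectively rigid, with at least two rows. A $C^k$ system with Jacobian $A$ satisfies the CRCQ if and only if it can be built by finitely many joins from linearizable systems and elementary systems.*

*Proof* Sufficiency follows from Lemma 2. For necessity we use induction on $|E|$. If $E$ is a circuit, then $f$ is elementary by (F). Suppose that $E$ is not a circuit.

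If $A$ has no 2-separation, then its rank is one or at least three. Indeed, in rank two it would have at least four vectors and be in general position by (M2), contrary to Lemma 3(c). So $f$ is linearizable by Theorem 2.

Now let $(K,L)$ be a 2-separation. We may assume that $A_K$ is connected. To see this, note that if $K$ and $L$ were both independent, then $|E|=r+1$ and $E$ would be a circuit. So one side, say $A_K$, has a component $K_1$ with at least two elements. Then

$$r(K_1)+r(E\setminus K_1)\le r(K_1)+r(K\setminus K_1)+r(L)=r+1,$$

and we replace $(K,L)$ by the 2-separation $(K_1,E\setminus K_1)$.

Let $W_K\cap W_L=\mathbb Rb$, and let $\mathcal K$ be the family of independent sets $K'\subset K$ with $b\in W_{K'}$. Lemma 3(a) and (b), applied to the part $A_K+b$, give

$$\bigcap_{K'\in\mathcal K}W_{K'}=\mathbb Rb.\tag{7}$$

For $K'\in\mathcal K$ we have $r(K'\cup L)<r(K')+r(L)$. By the CRCQ this inequality persists, so $W_{K'}(x,u)$ contains the line $W_K(x,u)\cap W_L(x,u)$. By (7) and upper semicontinuity of the dimension,

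$$\bigcap_{K'\in\mathcal K}W_{K'}(x,u)=W_K(x,u)\cap W_L(x,u).\tag{8}$$

We next construct a function whose gradient spans this line. Choose a basis $B$ of $K$, and a basis $D\cup\{j\}$ of $L$ with $b\notin W_D$. Then $B\cup D$ is a basis of $E$, and $a_j$ is congruent modulo $W_D$ to a nonzero multiple of $b$. By (F), $f_j=G(f_B,f_D,u)$. Define the $C^k$ function

$$g=G(f_B,0,u).$$

Its $x$-gradient at the origin is the component of $a_j$ in $W_K$ along $W_D$. After scaling, we may assume that this is $b$.

Let $K'\in\mathcal K$. The set $K'\cup D$ is independent and spans $a_j$. So (F) gives $f_j=G'(f_{K'},f_D,u)$, and also $f_{K'}=H(f_B,u)$. Since $(f_B,f_D)$ is a submersion in $x$, we have $G(y,w,u)=G'(H(y,u),w,u)$ identically. Setting $w=0$ gives $g=G'(f_{K'},0,u)$. Thus $\nabla_xg\in W_{K'}(x,u)$ for every $K'\in\mathcal K$. By (8), $\nabla_xg$ spans $W_K(x,u)\cap W_L(x,u)$.

For any $K''\subset K$, it follows that $\nabla_xg\in W_{K''}(x,u)$ if and only if $r(K''\cup L)<r(K'')+r(L)$. This condition does not depend on $(x,u)$, so $(f_K,g)$ satisfies the CRCQ. By symmetry, so does $(f_L,g)$. Their Jacobians are the two parts, which are connected, projectively rigid and smaller than $A$. The system $f$ is their join, and the induction hypothesis completes the proof. □

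We close with three remarks on the hypotheses. First, 3-connectivity alone does not force linearizability. The Jacobian of (3) is 3-connected, but its first, second and fourth functions are the example of Proposition 2.

Second, general position must be excluded in Theorem 1. Let $t$ range over a finite set of at least five real numbers, and put

$$f_t(x)=\frac{x_1+(1+x_2)t}{1-x_3t}-t.$$

Then $(1-x_3t)^2\nabla f_t(x)=Q(x)(1,t,t^2)^T$ for a matrix $Q(x)$ that does not depend on $t$, with $Q(0)=\mathrm{Id}$. So the gradients are 3-connected and keep their projective type. If (4) held, then $(1-x_3t)^2/(1-x_3s)^2$ would be a function of $(f_s,f_t)$. For $s\ne t$ its gradient at the origin is a nonzero multiple of $(0,0,1)$, which is not in the span of $(1,s,s^2)$ and $(1,t,t^2)$. This example is a Veronese web in the sense of [9].

Third, the necessity of projective rigidity in Theorem 2 relies on the parameter. Let $A_t$ consist of the nine vectors

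$$\mathbf e_1,\ \mathbf e_2,\ \mathbf e_3,\qquad\mathbf e_i-\mathbf e_j,\qquad\mathbf e_i-t\mathbf e_j\qquad(1\le i<j\le3).$$

For $t\ne0,\pm1$ these configurations are 3-connected and have the same rank function. The number $t$ is a cross-ratio of the four vectors in each coordinate plane, so $A_2$ is not projectively rigid. Every configuration with this rank function is projectively equivalent to some $A_t$: the first six vectors can be normalized by [6], and the dependent triples then force the three remaining coefficients to agree. For a system without parameters that has Jacobian $A_2$ and satisfies the CRCQ, (F) makes $t(x)$ a function of each of the pairs $(f_1,f_2)$, $(f_1,f_3)$ and $(f_2,f_3)$. Hence $t(x)$ is constant, and the system is linearizable by Theorem 1.

We do not have a characterization of the Jacobians that are not projectively rigid but force linearizability in the absence of parameters. Our proofs also do not cover data that are only $C^1$.
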